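# A Short Proof of Asymptotic Normality for the Studentized Spherical Harmonics Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Reed and Kim (2026) showed that a studentized energy statistic built from spherical harmonics is asymptotically standard normal under the null hypothesis. We give a short, self-contained proof. Removing one pair of observations from the statistic yields an approximate differential equation for its characteristic function. The error is controlled by the size of the kernel, one eigenvalue, and a law of large numbers that also handles the variance estimator. No martingale, spectral expansion or existing central limit theorem is used. The argument proves more than the original theorem: the density need only be square integrable, the samples may be unbalanced, and the growth condition $p^d/(m+n)\to0$ relaxes to $p^d/\min(m,n)^2\to0$.

## 1. Introduction

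Kernel two-sample statistics are degenerate U-statistics under the null hypothesis. For a fixed kernel, their limit law depends on the unknown distribution. Li et al. (2026) avoid this difficulty on the sphere $\mathbb S^d$ by using the reproducing kernel of the harmonics of degree at most $2p$ and letting $p$ grow. Their main result, Theorem 5.5, gives a standard normal limit for the studentized statistic.

Their argument computes the variance through a Hoeffding decomposition, a Mercer expansion and martingale differences. It then imports the ratio consistency and central limit theorems of Gao & Shao (2023, Proposition 14 and Theorem 16). Checking the hypotheses of those theorems takes asymptotic evaluations of kernel integrals, including a cyclic product of four centered kernels that expands into $4^4$ terms.

We know of no other proof of this theorem, but there are several general routes to normal limits for degenerate U-statistics. The classical one is the martingale method of Hall (1984) and de Jong (1987); see Ouimet (2026) for a recent two-sample application. Others use contraction estimates (Döbler & Peccati, 2019), Gaussian replacement (Huang et al., 2023), or conditioning on a partition of the sample space (Robins et al., 2016). Each rests on a substantial limit theorem and leaves the variance estimator to a separate argument.

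We work directly with the characteristic function. The differential equation method is due to Stein (1972) and Tikhomirov (1980), and our splitting of its error into three terms follows Bolthausen (1982). His argument removes a whole dependence neighborhood of each summand. Here it is enough to remove the summand itself. The contributions are as follows.

- We prove that each summand is almost uncorrelated with the complex exponential of the remaining sum (Proposition 5.3). This takes a few lines of conditioning and Cauchy–Schwarz, and it replaces both the imported central limit theorem and the cyclic moment calculation.
- We reduce the rest of the probability to one variance bound (Lemma 5.2), used for both the numerator and the denominator. The only limit theorems we quote are Lévy's continuity theorem and Slutsky's lemma.
- We obtain the theorem under weaker hypotheses (Theorem 5.4). From spherical harmonics we need only the dimension of the space and the constancy of its kernel on the diagonal.

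All proofs are given in full in Appendix A.

## 2. Problem Setup

Fix $d\ge1$. Let $\sigma$ be the uniform probability measure on $\mathbb S^d$, and write $\|\cdot\|_2$ for the norm of $L^2(\sigma)$.

**Assumption 2.1.** The observations $X_1,\dots,X_m,Y_1,\dots,Y_n$, with $m,n\ge2$, are i.i.d. from a fixed law $P$ with density $f\in L^2(\sigma)$.

Put $N=m+n$ and $\nu=\min(m,n)$. Let $Z_1,\dots,Z_N$ be the pooled sample in the order above, and let $Z,Z'$ be independent with law $P$.

Let $H_p$ be the space of real spherical harmonics of degree at most $2p$, with dimension $D\asymp p^d$ and reproducing kernel $K_p$ in $L^2(\sigma)$. For $j\ne k$ write $K_{jk}=K_p(Z_j,Z_k)$. The energy statistic is

$$
\mathcal E=\sum_{j<k}w_{jk}K_{jk},\qquad
w_{jk}=\begin{cases}\binom m2^{-1},& j<k\le m,\\[2pt] \binom n2^{-1},& m<j<k,\\[2pt] -\dfrac{2}{mn},& j\le m<k.\end{cases}
\tag{1}
$$

We call these three cases the *types* of a pair. All arrays indexed by pairs are extended symmetrically, and a dot denotes summation over an index. The variance estimator is

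$$
\mathcal V=\frac{2}{N(N-3)}\sum_{j<k}A_{jk}^2,\qquad
A_{jk}=K_{jk}-\frac{K_{j\cdot}+K_{k\cdot}}{N-2}+\frac{K_{\cdot\cdot}}{(N-1)(N-2)}.
\tag{2}
$$

The statistic of Li et al. (2026) is

$$
T^p_{m,n}=\frac{\mathcal E}{\sqrt{c_{m,n}\mathcal V}},\qquad
c_{m,n}=\binom m2^{-1}+\binom n2^{-1}+\frac4{mn}=\sum_{j<k}w_{jk}^2.
\tag{3}
$$

We set it to zero if $\mathcal V=0$. Using surface measure in place of $\sigma$ rescales $K_p$ and leaves (3) unchanged.

*Remark 2.2.* Equation (17) of Li et al. (2026) defines only off-diagonal entries, while their Remark A.7 includes the diagonal in the sums in (2). We cover both readings by setting $K_{jj}=\theta K_p(Z_j,Z_j)$ with $\theta\in\{0,1\}$.

## 3. Compositional & Directional Data under One Assumption

The original theorem assumes a continuous density on the spherical or compositional domain. Assumption 2.1 includes both cases.

A continuous density on $\mathbb S^d$ is bounded. So is a continuous density on the closed orthant $\mathbb S^d_{\ge0}$, extended by zero. Data on the simplex are carried to the orthant by the square-root map or the stretching map. Their inverses, $z\mapsto(z_1^2,\dots,z_{d+1}^2)$ and $z\mapsto z/\sum_\ell z_\ell$, are Lipschitz and so enlarge $d$-dimensional measure by at most a constant factor. Hence a continuous density on the simplex also gives a bounded $f$.

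## 4. Centered Spherical Kernels at Finite Levels

Let $\Phi:\mathbb S^d\to\mathbb R^D$ list an orthonormal basis of $H_p$. As recalled in Appendix A.1,

$$
K_p(x,y)=\Phi(x)^\top\Phi(y),\qquad |\Phi(x)|^2=D.
\tag{4}
$$

Define

$$
\mu=\mathbb E\,\Phi(Z),\qquad \xi=\Phi-\mu,\qquad \Sigma=\mathbb E[\xi(Z)\xi(Z)^\top],\qquad V=\operatorname{tr}(\Sigma^2).
$$

Let $\lambda$ be the largest eigenvalue of $\Sigma$. From now on, $p$ is large enough that $D\ge2\|f\|_2^2$.

**Lemma 4.1.** *We have $V\ge D/4$, and $\kappa:=\lambda/\sqrt V\to0$ as $p\to\infty$. With $B=8\sqrt D$, the kernel $h(x,y)=\xi(x)^\top\xi(y)/\sqrt V$ satisfies, for all $x,y$:*

*(i) $\mathbb E\,h(x,Z)=0$ and $\mathbb E\,h(Z,Z')^2=1$;*

*(ii) $|h(x,y)|\le B$ and $\mathbb E\,h(x,Z)^2\le B$;*

*(iii) for all complex-valued $u,v\in L^2(P)$,*

$$
\big|\mathbb E[h(Z,Z')u(Z)v(Z')]\big|\le\kappa\,\big(\mathbb E|u(Z)|^2\;\mathbb E|v(Z)|^2\big)^{1/2}.
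$$

The proof is in Appendix A.2. The gap between the operator norm and the Hilbert–Schmidt norm of a projection kernel is also exploited by Robins et al. (2016), who treat one-sample statistics of rank up to $o(N^2)$.

Write $h_{jk}=h(Z_j,Z_k)$. By (i), the variables $(h_{jk})_{j<k}$ are orthonormal: for two distinct pairs, integrate first over an observation that belongs to only one of them.

## 5. Studentization by Removing One Pair

### 5.1. The Numerator and the Variance Component

Give the arrays $(x_{jk})_{j<k}$ their Euclidean inner product. Call an array *additive* if it has the form $x_{jk}=u_j+u_k$. Let $\Pi$ be the orthogonal projection onto the additive arrays, so that $\operatorname{rank}\Pi\le N$. Put

$$
\mathbf h=(h_{jk})_{j<k},\qquad a_{jk}=\frac{w_{jk}}{\sqrt{c_{m,n}}},\qquad U_{jk}=a_{jk}h_{jk},\qquad S=\sum_{j<k}U_{jk}.
$$

Note that $\sum_{j<k}\mathbb E\,U_{jk}^2=\sum_{j<k}a_{jk}^2=1$.

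**Proposition 5.1.** *We have $\mathcal E/\sqrt{c_{m,n}V}=S$ and*

$$
\frac{\mathcal V}{V}=\frac{2\,(|\mathbf h|^2-|\Pi\mathbf h|^2)}{N(N-3)}+\frac{\theta D^2}{(N-1)(N-3)V}.
\tag{5}
$$

This algebra is known. The centering in (2) is that of Székely & Rizzo (2014). Zhang (2026) identifies it as an orthogonal projection and treats the weights (1) in the same framework. The last term of (5) is the bias found by Gao & Shao (2023, Proposition 10). Appendix A.3 contains the short verification.

The next lemma, proved in Appendix A.4, will be applied with two choices of weights.

**Lemma 5.2.** *Let $\varepsilon=2B/\nu$. Suppose that the weights $b_{jk}\ge0$ depend only on the type of the pair and that $\sum_{j<k}b_{jk}=1$. Then*

$$
b_{jk}h_{jk}^2\le\varepsilon^2\qquad\text{and}\qquad \mathbb E\Big(\sum_{j<k}b_{jk}h_{jk}^2-1\Big)^2\le\varepsilon^2+2\varepsilon.
$$

### 5.2. Removing One Pair

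If the $U_{jk}$ were independent, every expectation in the next proposition would vanish. Their dependence costs only the eigenvalue ratio $\kappa$.

**Proposition 5.3.** *For every real $t$,*

$$
\sum_{j<k}\Big|\mathbb E\big[U_{jk}\,e^{it(S-U_{jk})}\big]\Big|\le\sqrt2\,\kappa\,t^2.
$$

The reason is that $U_{jk}$ is the only summand involving both $Z_j$ and $Z_k$. Once it is removed and the other observations are fixed, the exponential factors into a function of $Z_j$ times a function of $Z_k$, and Lemma 4.1(iii) applies. The proof is in Appendix A.5.

Eigenvalue conditions for normality are classical (de Jong, 1987), as is fixing the observations outside a block to estimate a characteristic function (Bentkus & Götze, 1999). We have not seen this single-pair estimate used for such a limit theorem before.

### 5.3. The Asymptotic Null Distribution

**Theorem 5.4.** *Under Assumption 2.1, suppose that $p\to\infty$ and $p^d/\min(m,n)^2\to0$. Then, for either value of $\theta$, we have $\mathcal V/V\to1$ in probability and*

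$$
T^p_{m,n}\xrightarrow{\ d\ }N(0,1).
$$

The proof is in Appendix A.6. Theorem 5.5 of Li et al. (2026) asserts this normal limit for continuous densities when $N,p\to\infty$, $p^d/N\to0$ and $m/N\to\rho\in(0,1)$. Under those hypotheses, Assumption 2.1 holds by Section 3, and $\min(m,n)\asymp N$. Their theorem is therefore a special case.

## 6. Discussion

Footnote 5 of Li et al. (2026) suggests two extensions beyond their theorem. The first concerns densities with poles. Theorem 5.4 confirms it for square-integrable densities, which allow poles of order $\operatorname{dist}(x,x_0)^{-\alpha}$ with $\alpha<d/2$. We make no claim for densities outside $L^2$.

The second concerns discrete distributions, and it fails if read as including finitely supported laws. Take $m=n\to\infty$ and $Z_j=s_jx_0$ with independent fair signs $s_j$. Then $h_{jk}=s_js_k$, and $\sqrt V\sim D/2$ is the dimension of the odd part of $H_p$. Proposition 5.1 is purely algebraic and still applies. Since $h_{jk}^2=1$ and $\mathbb E|\Pi\mathbf h|^2\le N$, it gives $\mathcal V/V\to1$ in probability. If $\bar s_X,\bar s_Y$ are the two mean signs, then

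$$
\sum_{j<k}w_{jk}s_js_k=\frac{m\bar s_X^2+m\bar s_Y^2-2}{m-1}-2\bar s_X\bar s_Y\ge-\frac2{m-1}.
$$

As $c_{m,m}\sim8/m^2$, we get $S\ge-1/\sqrt2-o(1)$. Hence $\mathbb P(T^p_{m,m}<-1)\to0$, which rules out a standard normal limit.

## A. Appendix

### A.1. Two Facts on Spherical Harmonics

The space $H_p$ is a rotation-invariant space of continuous functions, of dimension $D=\binom{d+2p}{d}+\binom{d+2p-1}{d}\asymp p^d$ (Stein & Weiss, 1971, Chapter IV, §2). Its reproducing kernel $\Phi(x)^\top\Phi(y)$ does not depend on the choice of orthonormal basis. Rotating the basis therefore shows that $|\Phi(x)|^2$ is constant. Its integral is $D$, which gives (4).

### A.2. Proof of Lemma 4.1

The entries of $\mu$ are Fourier coefficients of $f$, so Bessel's inequality gives $\operatorname{tr}\Sigma=D-|\mu|^2\ge D-\|f\|_2^2\ge D/2$. By Cauchy–Schwarz,

$$
V\ge(\operatorname{tr}\Sigma)^2/D\ge D/4.
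$$

For a unit vector $z\in\mathbb R^D$, the function $g=z^\top\Phi$ satisfies $\|g\|_2=1$ and $|g|\le\sqrt D$, so $\|g^2\|_2\le\sqrt D$. For every $M>0$, therefore,

$$
z^\top\Sigma z\le\int g^2f\,d\sigma\le M+\sqrt D\,\|f\mathbf 1_{\{f>M\}}\|_2.
$$

Thus $\limsup_{p\to\infty}\kappa\le2\|f\mathbf 1_{\{f>M\}}\|_2$. Letting $M\to\infty$ gives $\kappa\to0$.

Part (i) follows from $\mathbb E\,\xi(Z)=0$ and $\mathbb E(\xi(Z)^\top\xi(Z'))^2=\operatorname{tr}(\Sigma^2)$.

For (ii), use $|\xi|\le2\sqrt D$ and $\lambda\le\sqrt V$. Both $|h(x,y)|$ and $\mathbb E\,h(x,Z)^2=\xi(x)^\top\Sigma\,\xi(x)/V$ are then at most $4D/\sqrt V\le B$.

For (iii), the expectation equals $\mathbb E[\xi(Z)u(Z)]^\top\,\mathbb E[\xi(Z)v(Z)]/\sqrt V$. For every unit vector $z\in\mathbb C^D$,

$$
\big|z^*\mathbb E[\xi(Z)u(Z)]\big|^2\le(z^*\Sigma z)\,\mathbb E|u(Z)|^2\le\lambda\,\mathbb E|u(Z)|^2.
$$

So the first vector has squared length at most $\lambda\,\mathbb E|u(Z)|^2$. The same holds for the second with $v$ in place of $u$, and (iii) follows. $\square$

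### A.3. Proof of Proposition 5.1

Since $\sum_{j<k}x_{jk}(u_j+u_k)=\sum_ju_j\sum_{k\ne j}x_{jk}$, an array with zero row sums is orthogonal to every additive array. Substituting $\Phi=\xi+\mu$ in (4) gives, for $j\neq k$,

$$
K_{jk}=\sqrt V\,h_{jk}+u_j+u_k,\qquad u_j=\mu^\top\xi(Z_j)+|\mu|^2/2.
\tag{6}
$$

Each row sum of $w$ is $2/m-2/m$ or $2/n-2/n$, hence zero. Therefore $\mathcal E=\sqrt V\sum_{j<k}w_{jk}h_{jk}$, which is the first claim.

Suppose that $\theta=0$. By (2) and (6), the array $A-\sqrt V\,\mathbf h$ is additive. Moreover,

$$
\sum_{k\ne j}A_{jk}=K_{j\cdot}-\frac{(N-2)K_{j\cdot}+K_{\cdot\cdot}}{N-2}+\frac{K_{\cdot\cdot}}{N-2}=0.
$$

Hence $A=\sqrt V(\mathbf h-\Pi\mathbf h)$, and Pythagoras' theorem gives (5).

Taking $\theta=1$ adds $-\frac{2D}{N-2}+\frac{ND}{(N-1)(N-2)}=-\frac D{N-1}$ to every $A_{jk}$. A constant array is additive, so it is orthogonal to $\mathbf h-\Pi\mathbf h$. Thus $|A|^2$ increases by $\binom N2D^2/(N-1)^2$, which gives the last term of (5). $\square$

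### A.4. Proof of Lemma 5.2

Each type contains at least $\binom\nu2\ge\nu^2/4$ pairs. Hence $b_{jk}\le4/\nu^2$ and $b_{jk}h_{jk}^2\le\varepsilon^2$. The row sums $r_j=\sum_{k\ne j}b_{jk}$ add up to $2$ and are constant within each sample, so $r_j\le2/\nu$.

The sum $\sum_{j<k}b_{jk}h_{jk}^2$ has mean one, and terms indexed by disjoint pairs are independent. For pairs sharing one index, Lemma 4.1(ii) gives $\mathbb E[h_{12}^2h_{13}^2]\le B\,\mathbb E\,h_{12}^2=B$. The variance is therefore at most

$$
\sum_{j<k}\mathbb E(b_{jk}h_{jk}^2)^2+B\sum_jr_j^2\le\varepsilon^2+\frac{4B}\nu=\varepsilon^2+2\varepsilon.\qquad\square
$$

### A.5. Proof of Proposition 5.3

Fix $j<k$, and let $\mathcal G$ be generated by the observations other than $Z_j$ and $Z_k$. Write

$$
S-U_{jk}=R+L_j+L_k,\qquad L_j=\sum_{\ell\ne j,k}U_{j\ell},\qquad L_k=\sum_{\ell\ne j,k}U_{k\ell}.
$$

Given $\mathcal G$, the term $R$ is constant, $L_j$ depends only on $Z_j$, and $L_k$ depends only on $Z_k$. By Lemma 4.1(i), the product of $h_{jk}$ with a function of just one of $Z_j,Z_k$ has conditional mean zero. Hence

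$$
\mathbb E\big[h_{jk}e^{it(S-U_{jk})}\,\big|\,\mathcal G\big]
=e^{itR}\;\mathbb E\big[h_{jk}\,(e^{itL_j}-1)(e^{itL_k}-1)\,\big|\,\mathcal G\big].
$$

By Lemma 4.1(iii) and $|e^{ix}-1|\le|x|$, the modulus of this expression is at most

$$
\kappa t^2\big(\mathbb E[L_j^2\mid\mathcal G]\;\mathbb E[L_k^2\mid\mathcal G]\big)^{1/2}.
$$

Orthonormality gives $\mathbb E L_j^2\le r_j:=\sum_{\ell\ne j}a_{j\ell}^2$, and likewise $\mathbb E L_k^2\le r_k$. Taking expectations and using Cauchy–Schwarz,

$$
\big|\mathbb E[U_{jk}e^{it(S-U_{jk})}]\big|\le\kappa t^2\,|a_{jk}|\sqrt{r_jr_k}.
$$

Finally, $\sum_{j<k}a_{jk}^2=1$ and $\sum_{j<k}r_jr_k\le\frac12(\sum_jr_j)^2=2$. Summing over pairs and applying Cauchy–Schwarz once more proves the claim. $\square$

### A.6. Proof of Theorem 5.4

The hypotheses give $N\to\infty$ and $\varepsilon=16\sqrt D/\nu\to0$. Lemma 4.1 gives $\kappa\to0$.

*The denominator.* Consider the three terms of (5). Lemma 5.2 with equal weights gives $|\mathbf h|^2/\binom N2\to1$ in probability. Orthonormality gives $\mathbb E|\Pi\mathbf h|^2=\operatorname{tr}\Pi\le N$, so $|\Pi\mathbf h|^2/N^2\to0$ in probability. The last term is at most $4D/((N-1)(N-3))\to0$. Thus $\mathcal V/V\to1$ in probability.

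*The numerator.* Let $\varphi(t)=\mathbb E\,e^{itS}$ and $W=\sum_{j<k}U_{jk}^2$. Lemma 5.2 with $b_{jk}=a_{jk}^2$ gives $|U_{jk}|\le\varepsilon$ and $\mathbb E|W-1|\to0$. Taylor's bound $|1-e^{-ix}-ix|\le x^2/2$, applied at $x=tU_{jk}$, yields

$$
\Big|\,iU_{jk}e^{itS}-iU_{jk}e^{it(S-U_{jk})}+tU_{jk}^2e^{itS}\Big|\le\tfrac12\,\varepsilon t^2\,U_{jk}^2.
$$

Take expectations and sum over pairs. The first terms sum to $\varphi'(t)$, the second terms are controlled by Proposition 5.3, and the third terms sum to $t\,\mathbb E[We^{itS}]$. Since $\mathbb EW=1$, we obtain

$$
|\varphi'(t)+t\varphi(t)|\le|t|\,\mathbb E|W-1|+\big(\sqrt2\,\kappa+\tfrac12\varepsilon\big)t^2.
$$

So the derivative of $e^{t^2/2}\varphi(t)$ tends to zero uniformly on bounded intervals. As $\varphi(0)=1$, it follows that $\varphi(t)\to e^{-t^2/2}$ for every $t$. By Lévy's continuity theorem, $S\xrightarrow{d}N(0,1)$.

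By Proposition 5.1, $T^p_{m,n}=S/\sqrt{\mathcal V/V}$ on the event $\{\mathcal V>0\}$, whose probability tends to one. Slutsky's lemma completes the proof. $\square$
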